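# Re-identification after Shuffling: A Two-Step Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $\epsilon$-locally private responses pass through a shuffler that is $d_\sigma$-private with parameter $\alpha$. Meehan, Roy Chowdhury, Chaudhuri and Jha showed that an adversary seeking the responses of $k$ people in a group of $r$ fails with odds at least $\lfloor (r-k)/k\rfloor e^{-(2k\epsilon+\alpha)}$. Their proof matches winning permutations to losing ones in the adversary's posterior. We give a simpler proof, consisting of one inequality for each privacy guarantee and a sum. We also make explicit a condition on equal responses that the original proof uses tacitly, and without which the statement is false. The same viewpoint reduces the privacy of their Mallows mechanism to a single ratio.

## 1 Introduction

Local differential privacy (LDP) protects each response separately. It does not stop an adversary from pooling the responses of people whose inputs are correlated. Meehan et al. [1] introduced $d_\sigma$-privacy to limit such pooling by hiding, within chosen groups, who sent which response. The following example shows what has to be proved.

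> **Problem.** A household of $k$ people lives in a neighborhood of $r$ people. Everyone answers a survey under LDP, and the answers are shuffled. An adversary points to $k$ of the released answers. Show that most of them are unlikely to be the household's.

There are two ways to proceed.

> **Strategy 1.** Work backward from the output. Write down the posterior on the hidden permutation, and assign to each winning permutation its own family of losing permutations of comparable weight.

> **Strategy 2.** Work forward from the input. Let two households trade their private values, and then let them trade their noisy responses back.

Strategy 1 is the proof in [1]. It needs a reduction to deterministic adversaries, a four-part lemma about the families, and a comparison of two sums. This raises the question: ***can the bound be read directly from the two privacy definitions?***

We show that it can, by Strategy 2. The first trade costs $2k\epsilon$ and the second costs $\alpha$. Afterward the adversary's view has its original distribution, but the target has become the other household.

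This paper makes two contributions.

- **A simpler proof of the re-identification bound (Thm. 4.2).** We take this to be the main theorem of [1], since it is the one that combines the two privacy guarantees. We obtain the same constant for all parameters. Randomized adversaries and continuous responses need no separate treatment.
- **A simpler proof that the mechanism is private (Thms. 4.3 and 4.4).** We compare the probabilities of two permutations, with no matching between sets of permutations.

We also include the Bayesian guarantee (Thm. 4.1). Thus all four theorems in the body of [1] are proved here, under their original numbers. No lemma of [1] is assumed.

## 2 Related Work

The closest work is [1], which contains the only earlier proof of Thm. 4.2 that we know. Two ingredients of our proof come from it: exchanging the household with disjoint sets of the same size, and paying $2k\epsilon$ for an exchange. Our contribution is to apply the exchange to the whole experiment, which removes the posterior analysis and its combinatorial lemma. Our proof of Thm. 4.1 is their argument, condensed.

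Su, Cheng and Wang [2] bound the probability of re-identifying one user after a uniform shuffle by $e^\epsilon/n$. For that case and large $n$, their bound is sharper than Thm. 4.2. It uses clone and blanket decompositions and is stated for uniform shuffling only. Ghazi et al. [3] study imperfect shufflers, defined by a condition on permutation probabilities that resembles (3) below.

The general techniques are standard. Summing over disjoint events is the packing argument of Hardt and Talwar [4]. Comparing an attack with a blind guess, as in Cor. 5.1, follows the reconstruction bounds of Balle, Cherubin and Hayes [5]. The Mallows calculation is that of the exponential mechanism of McSherry and Talwar [6].

## 3 Background

**Notations.** Boldface letters denote sequences of length $n$. Permutations are composed as functions, and
$$\mathbf y\pi=\langle y_{\pi(1)},\dots,y_{\pi(n)}\rangle,\qquad\text{so that}\qquad(\mathbf y\tau)\pi=\mathbf y(\tau\pi).$$
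In [1] this sequence is written $\pi(\mathbf y)$, so products appear there in the opposite order. For $G\subseteq[n]$, let $\mathrm S_G$ be the set of permutations fixing every point outside $G$.

### 3.1 Local Differential Privacy

**Definition 3.1.** A randomizer $\mathcal M:\mathcal X\to\mathcal Y$ is $\epsilon$-LDP if $\Pr[\mathcal M(x)\in W]\le e^\epsilon\Pr[\mathcal M(x')\in W]$ for all inputs $x,x'$ and events $W$.

Integrating over the level sets of a measurable function $h\ge0$ gives the equivalent form
$$\mathbb E\,h(\mathcal M(x))\le e^\epsilon\,\mathbb E\,h(\mathcal M(x')).\tag{1}$$

### 3.2 Mallows Model

We use the term *rank distance* in its usual sense [7]. It is a symmetric function $\mathfrak d$ on $\mathrm S_n\times\mathrm S_n$ that is invariant under relabeling. Depending on how rankings are encoded, invariance means that one of
$$\mathfrak d(\rho\pi,\rho\pi')=\mathfrak d(\pi,\pi'),\qquad \mathfrak d(\pi\rho,\pi'\rho)=\mathfrak d(\pi,\pi')$$
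holds identically. We allow either. This covers the Kendall and Hamming distances used in [1].

**Definition 3.2** ([8]). The Mallows model with center $\sigma_0$ and dispersion $\theta\ge0$ gives each permutation $\hat\sigma$ probability proportional to $e^{-\theta\mathfrak d(\hat\sigma,\sigma_0)}$.

## 4 Privacy of Shuffled Data

### 4.1 Problem Setting

There are $n$ data owners. Owner $j$ holds $x_j$ and reports $y_j=\mathcal M(x_j)$, using independent randomness. A shuffler $\mathcal A$ receives $\mathbf y$ and draws a permutation $\sigma=\sigma_{\mathbf y}$, whose law may depend on $\mathbf y$. It releases $\mathbf z=\mathbf y\sigma$, so position $h$ carries the response of owner $\sigma(h)$.

A group assignment $\mathcal G=\{G_1,\dots,G_n\}$ consists of arbitrary, possibly overlapping, subsets of $[n]$.

### 4.2 Definition of $d_\sigma$-privacy

**Definition 4.1** ([1]). The shuffler $\mathcal A$ is $(\alpha,\mathcal G)$-$d_\sigma$ private if, for all $\mathbf y$, all $G\in\mathcal G$, all $\tau\in\mathrm S_G$ and all events $O$,
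$$\Pr[\mathcal A(\mathbf y\tau)\in O]\le e^\alpha\Pr[\mathcal A(\mathbf y)\in O].\tag{2}$$

The definition in [1] compares $\mathbf y\pi$ with $\mathbf y\pi'$ for permutations that agree outside a group $G$. It is equivalent, because such permutations are exactly those with $\pi'\in\pi\mathrm S_G$.

Re-identification concerns the senders of the released values. When two responses are equal, the input and output do not determine who sent which. The guarantee must therefore be read with equal responses treated as distinct items:
$$\Pr[\tau\sigma_{\mathbf y\tau}=\pi]\le e^\alpha\Pr[\sigma_{\mathbf y}=\pi]\qquad\text{for all }\pi\in\mathrm S_n,\tag{3}$$
with $\mathbf y$ and $\tau$ as before. The two forms are related as follows.

- **(3) implies (2).** Sum over the $\pi$ with $\mathbf y\pi\in O$.
- **(2) implies (3) when ties are absent or are resolved uniformly.** This means that, given $\mathbf y$ and $\mathbf z$, all permutations taking $\mathbf y$ to $\mathbf z$ are equally likely. Take $O=\{\mathbf y\pi\}$ in (2) and divide by the number of permutations producing this output. That number is the same for the inputs $\mathbf y$ and $\mathbf y\tau$.

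So *every* $d_\sigma$-private shuffler satisfies (3) when ties are resolved uniformly, a convention that does not change its output law. The permutation actually drawn by the mechanism of [1] also satisfies (3), by Thm. 4.3.

**Note.** Condition (3) adds nothing to what [1] uses. The last step of its proof of Thm. 4.2 invokes this inequality. If ties may be resolved arbitrarily, that theorem is false (App. A.5).

### 4.3 Privacy Implications

**Bayesian Adversary.** This adversary has an arbitrary prior $\mathcal P$. It also has side information $B$, consisting of the unordered responses in $G_i$ and the ordered responses outside $G_i$.

**Theorem 4.1.** *If $\mathcal A$ satisfies (2), then for all $i\in[n]$ and $a,b\in\mathcal X$ for which the log odds are defined,*
$$\left|\log\frac{\Pr_{\mathcal P}[x_i=a\mid\mathbf z,B]}{\Pr_{\mathcal P}[x_i=b\mid\mathbf z,B]}-\log\frac{\Pr_{\mathcal P}[x_i=a\mid B]}{\Pr_{\mathcal P}[x_i=b\mid B]}\right|\le\alpha .$$

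The proof is in App. A.1.

**Decision Theoretic Adversary.** Fix a household $I\subset G_i$, and put $k=|I|\geq 1$ and $r=|G_i|$. A possibly randomized adversary $\mathcal D$ sees $\mathbf z$ and names a set $H=\mathcal D(\mathbf z)$ of at most $k$ positions. It *wins* if $|\sigma(H)\cap I|>k/2$ and *loses* otherwise.

**Theorem 4.2 (Main theorem).** *Let $\mathcal M$ be $\epsilon$-LDP, and let $\mathcal A$ be $(\alpha,\mathcal G)$-$d_\sigma$ private, with equal responses treated as in (3). For every input $\mathbf x$, every adversary $\mathcal D$ and every $I\subset G_i$ with $k<r/2$,*
$$\Pr[\mathcal D\text{ loses}]\ \ge\ \Big\lfloor\frac{r-k}{k}\Big\rfloor\, e^{-(2k\epsilon+\alpha)}\,\Pr[\mathcal D\text{ wins}].$$

**Key Insight.** An attack that finds one household must find every other household of that size in the group with comparable probability. A single run cannot find two disjoint households. The proof is in App. A.2.

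### 4.4 The Shuffling Mechanism

Algorithm 1 of [1] first computes a reference permutation $\sigma_0$ from public information. The choice of $\sigma_0$ plays no role in the proof, so we allow any.

> **Mallows mechanism.** Independently of $\mathbf y$, draw $\hat\sigma$ from the Mallows model with center $\sigma_0$ and dispersion $\theta$. Put $\sigma=\hat\sigma\sigma_0^{-1}$ and release $\mathbf y\sigma$.

Write $L(\pi)=\mathfrak d(\pi\sigma_0,\sigma_0)$. The sensitivity defined in [1] is
$$\Delta(\mathcal G)=\max\big\{|L(\pi\tau)-L(\pi)|:\ \pi\in\mathrm S_n,\ G\in\mathcal G,\ \tau\in\mathrm S_G\big\}.$$

**Theorem 4.3.** *For every $\mathcal G$, the Mallows mechanism satisfies (3) with $\alpha=\theta\Delta(\mathcal G)$. In particular, it is $(\alpha,\mathcal G)$-$d_\sigma$ private.*

**Theorem 4.4.** *If $\theta=\alpha/\Delta(\mathcal G)$, then for every group assignment $\mathcal G'$ the mechanism is $(\alpha',\mathcal G')$-$d_\sigma$ private with $\alpha'=\alpha\,\Delta(\mathcal G')/\Delta(\mathcal G)$.*

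Both are proved in App. A.3.

## 5 Evaluation

We compare the two proofs of Thm. 4.2 through two questions.

**Q1. Which steps are removed?**

| Step in [1] | In this paper |
|---|---|
| Reduce to deterministic adversaries | Not needed |
| Assume discrete responses, with a footnote on extensions | Not needed |
| Condition on $\mathbf z$ and expand the posterior over $\mathrm S_n$ | Not needed |
| Build a family of losing permutations for each winning one, and invert the construction to show the families are disjoint | A set of size at most $k$ cannot have more than $k/2$ points in each of two disjoint sets |
| Bound a ratio of sums by a minimum of ratios, then estimate the terms | Apply (1), then (3) |

**Q2. Is any strength lost?** No. The constant is unchanged, and the bound still holds conditionally on the output (App. A.2). The two households in our argument may also overlap, which gives a further bound.

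**Corollary 5.1.** *Under the hypotheses of Thm. 4.2,*
$$\Pr[\mathcal D\text{ wins}]\le e^{2k\epsilon+\alpha}\,p_{r,k},\qquad p_{r,k}=\binom rk^{-1}\sum_{k/2<j\le k}\binom kj\binom{r-k}{k-j}.$$

The proof is in App. A.4. For $k=5$, $r=100$, $\epsilon=0.2$ and $\alpha=1$, Thm. 4.2 bounds the winning probability by about $0.51$, and Cor. 5.1 bounds it by about $0.012$. For small groups, Thm. 4.2 can be the better bound.

## 6 Conclusion

The re-identification bound of [1] follows by exchanging two households once before randomization and once after it. Each exchange is paid for by one privacy definition, so the adversary's posterior never has to be computed.

## A Appendix

### A.1 Proof of Theorem 4.1

Given $B$, there are finitely many possible sequences $\mathbf y$, and any two differ by an element of $\mathrm S_{G_i}$. Fix a possible output $\mathbf z$. By (2), the numbers $\Pr[\mathcal A(\mathbf y)=\mathbf z]$ all lie in one interval $[c,e^\alpha c]$ with $c>0$.

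The shuffler sees only $\mathbf y$. Hence $\Pr[\mathbf z\mid x_i=a,B]$ and $\Pr[\mathbf z\mid x_i=b,B]$ are averages of these numbers, and lie in the same interval. By Bayes' rule, their ratio is the posterior odds divided by the prior odds. ∎

### A.2 Proof of Theorem 4.2

For a $k$-subset $J\subseteq G_i$, say that the adversary *hits* $J$ if $|\sigma(H)\cap J|>k/2$. Let $f_J(\mathbf y)$ be the probability of this event when the shuffler's input is $\mathbf y$. Let $\tau\in \mathrm S_{G_i}$ exchange $I\setminus J$ with $J\setminus I$ and fix all other points. We claim that
$$\Pr[\mathcal D\text{ wins}]=\mathbb E f_I(\mathbf y)\ \le\ e^{2k\epsilon}\,\mathbb E f_I(\mathbf y\tau)\ \le\ e^{2k\epsilon+\alpha}\,\mathbb E f_J(\mathbf y)=e^{2k\epsilon+\alpha}\Pr[\mathcal D\text{ hits }J].\tag{4}$$

*First inequality.* Each of $\mathbf y$ and $\mathbf y\tau$ has independent entries, distributed as $\mathcal M(x_j)$ and $\mathcal M(x_{\tau(j)})$ respectively. Apply (1) in turn to each of the at most $2k$ coordinates moved by $\tau$.

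*Second inequality.* Fix $\mathbf y$. Let $g(\pi)$ be the probability, over the adversary's coins, that $|\pi(\mathcal D(\mathbf y\pi))\cap J|>k/2$. Using $\tau(I)=J$ and then (3),
$$f_I(\mathbf y\tau)=\mathbb E\,g(\tau\sigma_{\mathbf y\tau})\le e^\alpha\,\mathbb E\,g(\sigma_{\mathbf y})=e^\alpha f_J(\mathbf y).$$

Now choose $\lfloor(r-k)/k\rfloor$ disjoint $k$-subsets $J$ of $G_i\setminus I$. Since $|\sigma(H)|\le k$, the adversary hits at most one of them, and it loses whenever it hits one. Summing (4) over these sets proves the theorem. ∎

**Remark.** Given an event $O$, one may also require $\mathbf z\in O$ in the definition of a hit and $\mathbf y\pi\in O$ in the definition of $g$. The same proof then gives the bound conditionally on $\mathbf z\in O$. Random inputs $\mathbf x$, however correlated, are covered by averaging.

### A.3 Proof of Theorems 4.3 and 4.4

First, $L(\pi)=L(\pi^{-1})$. Under left invariance, $L(\pi)=\mathfrak d(\sigma_0,\pi^{-1}\sigma_0)$. Under right invariance, $L(\pi)=\mathfrak d(\pi,\mathrm{id})=\mathfrak d(\mathrm{id},\pi^{-1})$. In both cases the claim follows from the symmetry of $\mathfrak d$.

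Whatever the input, $\Pr[\sigma=\pi]$ is proportional to $e^{-\theta L(\pi)}$. So for $G\in\mathcal G$ and $\tau\in\mathrm S_G$,
$$\frac{\Pr[\tau\sigma=\pi]}{\Pr[\sigma=\pi]}=e^{\theta(L(\pi)-L(\tau^{-1}\pi))}=e^{\theta(L(\pi^{-1})-L(\pi^{-1}\tau))}\le e^{\theta\Delta(\mathcal G)}.$$
This is (3), which implies (2) and proves Thm. 4.3. Applying Thm. 4.3 to $\mathcal G'$ gives Thm. 4.4. ∎

**Remark.** Kendall's distance counts the pairs of items that two lists put in opposite orders. For this distance, [1] sets $\theta$ using the width $\omega$, the largest diameter of a set $\sigma_0^{-1}(G)$ with $G\in\mathcal G$. The lists $\pi\tau\sigma_0$ and $\pi\sigma_0$ agree outside a window of $\omega+1$ consecutive positions, so only pairs inside that window can change order. Thus $\Delta(\mathcal G)\le\binom{\omega+1}2$, and the choice $\theta=\alpha/\binom{\omega+1}2$ gives $(\alpha,\mathcal G)$-$d_\sigma$ privacy.

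### A.4 Proof of Corollary 5.1

Average (4) over a uniformly random $k$-subset $J$ of $G_i$, drawn independently of the experiment. For each outcome of the experiment, $\sigma(H)\cap G_i$ is contained in some $k$-subset of $G_i$. The probability that $J$ meets that subset in more than $k/2$ points is $p_{r,k}$. ∎

### A.5 Why Ties Must Be Specified

Let $n=3$, let every group be $[3]$, and let $I=\{1\}$. Let $\mathcal M$ output a fair bit, so that $\epsilon=0$. The shuffler releases a uniformly random rearrangement $\mathbf z$ of $\mathbf y$, so (2) holds with $\alpha=0$. However, it realizes $\mathbf z$ by the unique permutation that keeps equal responses in their original order.

An adversary who always names position 1 wins exactly when $z_1=y_1$. This has probability $\frac13+\frac23\cdot\frac12=\frac23$. The conclusion of Thm. 4.2 would then read $\frac13\ge2\cdot\frac23$, which is false. Hence the theorem needs a rule for attributing equal responses, such as uniform resolution or, more generally, (3).
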